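\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand\lt{\mathcal{L}_2}
\newcommand\lte{\mathcal{L}_{2e}}
\newcommand\bP{\boldsymbol{P}}
\newcommand\bL{\boldsymbol{L}}
\newcommand\bS{\boldsymbol{S}}
\newcommand\bN{\boldsymbol{N}}
\newcommand\bI{\boldsymbol{I}}
\newcommand\bQ{\boldsymbol{Q}}
\newcommand\bG{\boldsymbol{\Gamma}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\norm[1]{\lVert #1\rVert}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\title{A Cube-Root Gain-Angle Law for Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bode's gain-phase relation limits how far the gain of a linear time-invariant system with bounded phase can fall between a low and a high frequency band. In decibels, the drop grows at most logarithmically in the ratio $R$ of the band edges. This paper finds the corresponding limit for nonlinear systems, with phase measured by the singular angle and gain by $\lt$ inequalities on the two bands. We consider causal stable systems that are well-posed under every constant positive feedback gain. For each fixed angle bound strictly between $\pi/2$ and $\pi$, the largest possible drop is of order $R^{1/3}$ as $R\to\infty$. An explicit time-invariant system with resets attains this order. Passive systems in the same class remain limited to $20$~dB per decade, up to an additive constant. Bode's law also holds, with its exact slope, for linear time-varying systems, for systems differentiable at the origin, and for Lipschitz systems whose angle and gains are both measured incrementally.
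\end{abstract}

\section{Introduction}

A convenient starting point is the transfer function $P(s)=s^{-\nu}$ with $0<\nu<2$. Its phase lag is $\alpha=\nu\pi/2$ at all frequencies, and for $0<\omega_1<\omega_2$ its gain satisfies
\begin{equation}\label{eq:bode}
\log\frac{|P(j\omega_1)|}{|P(j\omega_2)|}=\frac{2\alpha}{\pi}\log R,\qquad R\coloneqq\frac{\omega_2}{\omega_1}.
\end{equation}
By Bode's gain-phase relation \cite{Bode}, no stable single-input single-output (SISO) linear time-invariant (LTI) system with phase in $[-\alpha,\alpha]$ separates the bands $[0,\omega_1]$ and $[\omega_2,\infty)$ better than this, apart from an additive constant. A designer wants high loop gain on the first band and low loop gain on the second. Relation \eqref{eq:bode} says how much of both is available if the phase margin $\pi-\alpha$ is to survive every change of loop gain. Multivariable LTI versions can be found in \cite{ChenJ}.

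For more than sixty years, nonlinear elements have been proposed as a way around this tradeoff. Examples include the Clegg integrator \cite{Clegg}, split-path filters \cite{Foster} and further reset elements \cite{Horowitz,Saikumar}. Their phase advantage is usually expressed through the describing function, which retains one harmonic of the response to one sinusoid. Rigorous advantages over linear control are known for overshoot \cite{Beker,Eijnden}. In the opposite direction, nonlinear controllers do not improve the optimal weighted $\lt$ sensitivity of an LTI plant \cite{KP}, and sensitivity tradeoffs persist in nonlinear and time-varying loops \cite{Shamma,Iglesias,Martins}. These negative results concern one fixed loop gain. Recent studies define and compute Bode diagrams of nonlinear systems \cite{Moreschini,Krebbekx}. We are not aware of a result that says how much \eqref{eq:bode} can be improved over all nonlinear systems.

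The question needs a notion of phase that accounts for all inputs and extends beyond $\pi/2$. Chen, Zhao and Khong \cite{CZK} supplied one. Their \emph{singular angle} $\theta(\bP)$ is the supremum of the angle between an input and its output in $\lt$, and their small angle theorem makes $\pi-\theta(\bP)$ a phase margin valid at every loop gain. They treat the angle and the gain as parallel descriptions of a system. Here we ask how causality ties the two together.

We measure the left-hand side of \eqref{eq:bode} by a quantity $D(\bP)$, called the \emph{gain drop}, which is defined by two $\lt$ inequalities and has its classical value for SISO LTI systems. The main result concerns causal stable systems that are well-posed under constant positive feedback gains. For each $\alpha\in(\pi/2,\pi)$ and all sufficiently large $R$, the supremum over this class satisfies
\[
c_\alpha R^{1/3}\;\le\;\sup_{\theta(\bP)\le\alpha}D(\bP)\;\le\;32\log\Big(\frac{4}{\sin\alpha}\Big)R^{1/3}
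\]
with $c_\alpha>0$. Thus nonlinear systems can replace the logarithm in Bode's law by a cube root, and by nothing of larger order. Two further theorems identify what the improvement depends on. It is lost when $\alpha\le\pi/2$. It is also lost when the system has a linearization at the origin, or when it is Lipschitz and the specifications are imposed incrementally. Table~\ref{tab} collects the results.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Systems & Angle bound & Largest gain drop\\
\midrule
Nonlinear & $\alpha<\pi/2$ & $O(1)$\\
Nonlinear & $\alpha=\pi/2$ & $\log R+O(1)$\\
Nonlinear & $\pi/2<\alpha<\pi$ & $\Theta(R^{1/3})$\\
Linear, or differentiable at the origin & $\pi/2\le\alpha<\pi$ & $\frac{2\alpha}{\pi}\log R+O(1)$\\
Lipschitz, with incremental angle and gains & $\pi/2\le\alpha<\pi$ & $\frac{2\alpha}{\pi}\log R+O(1)$\\
\bottomrule
\end{tabular}
\caption{Gain-angle laws for fixed $\alpha$ as $R\to\infty$. All systems are causal, stable and well-posed under constant positive feedback gains. They may be time-varying and multivariable.}\label{tab}
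\end{table}

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:drop} introduces the gain drop. The cube-root law is proved in Section~\ref{sec:main}. Section~\ref{sec:pass} treats passive systems, and Section~\ref{sec:lin} treats linear systems and incremental specifications. Section~\ref{sec:disc} discusses the scope of the results and Section~\ref{sec:con} concludes. One operator inequality is proved in the Appendix.

\section{Notation and Preliminaries}\label{sec:pre}

Let $\lt$ be the space of square-integrable $\mathbb{R}^m$-valued signals on $\mathbb{R}$ that vanish for $t<0$, with inner product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}$. The number $m$ of channels is arbitrary, and no constant below depends on it. The truncation $\bG_T$ sets a signal to zero after time $T$. We write $\norm{u}_T\coloneqq\norm{\bG_Tu}$, and $\lte$ is the space of signals all of whose truncations lie in $\lt$. The Laplace transform of $u$ is $\hat u$, the Euclidean norm is $|\cdot|$, and logarithms are natural.

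A \emph{system} is a map $\bP\colon\lte\to\lte$ with $\bP0=0$ that is causal, i.e., $\bG_T\bP=\bG_T\bP\bG_T$ for all $T$. It is \emph{stable} if it maps $\lt$ into $\lt$ and $\norm{\bP}\coloneqq\sup_{0\ne u\in\lt}\norm{\bP u}/\norm{u}$ is finite.

The angle between nonzero $p$ and $q$ is $\theta(p,q)\coloneqq\arccos\big(\ip{p}{q}/(\norm{p}\norm{q})\big)$. It satisfies the triangle inequality. Following \cite{CZK}, the \emph{singular angle} $\theta(\bP)$ of a stable system is the least $\alpha\in[0,\pi]$ such that
\[
\ip{u}{\bP u}\ge\cos\alpha\,\norm{u}\norm{\bP u}\qquad\forall u\in\lt .
\]
Passivity is the condition $\theta(\bP)\le\pi/2$. For $\alpha\in[\pi/2,\pi)$ we write
\[
M\coloneqq1/\sin\alpha
\]
throughout. Minimizing over $\tau$ shows that, for any two vectors $p$ and $q$,
\begin{equation}\label{eq:geo}
\ip{p}{q}\ge\cos\alpha\,\norm{p}\norm{q}
\quad\Longleftrightarrow\quad
\norm{p}\le M\norm{p+\tau q}\quad\forall\tau\ge0 .
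\end{equation}

\begin{defn}
A stable system $\bP$ is \emph{admissible} if $\bI+\tau\bP$ has a causal inverse on $\lte$ for every $\tau>0$.
\end{defn}

This is the well-posedness assumption of \cite{CZK}, restricted to constant feedback gains. It does not require continuity or time invariance.

\section{The Gain Drop of a Nonlinear System}\label{sec:drop}

\subsection{Gains on Two Bands}

Fix $0<\omega_1<\omega_2$ and put $R=\omega_2/\omega_1$. Let $\bQ_1$ and $\bQ_2$ be the orthogonal projections of $\lt(-\infty,\infty)$ onto the signals with spectrum in the \emph{low band} $|\omega|\le\omega_1$ and the \emph{high band} $|\omega|\ge\omega_2$, respectively.

\begin{defn}
The \emph{gain drop} $D(\bP)$ of a stable system $\bP$ is the supremum of $\log(A/B)$ over all $A,B>0$ such that
\begin{equation}\label{eq:spec}
\norm{\bP u}\ge A\norm{\bQ_1u}\quad\text{and}\quad\norm{\bQ_2\bP u}\le B\norm{u}\qquad\forall u\in\lt .
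\end{equation}
If there is no such pair, then $D(\bP)\coloneqq-\infty$.
\end{defn}

For a SISO LTI system, the best $A$ is the essential infimum of $|P(j\omega)|$ on the low band, and the best $B$ is its essential supremum on the high band. For a nonlinear system, the second inequality also counts all harmonics and switching transients that fall in the high band.

Multiplying $\bP$ by a positive constant preserves its singular angle, its gain drop and its admissibility. If \eqref{eq:spec} holds, we may therefore divide $\bP$ by $\sqrt{AB}$ and obtain the normalized form
\begin{equation}\label{eq:norm}
\norm{\bQ_1u}\le\varepsilon\norm{y},\qquad\norm{\bQ_2y}\le\varepsilon\norm{u}\qquad\forall u\in\lt,\ y=\bP u,
\end{equation}
where $\log(A/B)=2\log(1/\varepsilon)$. Every upper bound on $D(\bP)$ will be proved as a lower bound on $\varepsilon$ in \eqref{eq:norm}.

\subsection{A Closed-Loop Interpretation}

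The following lemma is the small angle theorem of \cite{CZK} for a constant feedback gain. We include the short homotopy proof, whose idea goes back to \cite{MR}.

\begin{lem}\label{lem:loop}
Let $\bP$ be admissible with $\theta(\bP)\le\alpha$, where $\alpha\in[\pi/2,\pi)$. For all $\tau>0$ and $r\in\lt$, the solution of $u+\tau y=r$, $y=\bP u$, lies in $\lt$ and satisfies $\norm{u}\le M\norm{r}$ and $\tau\norm{y}\le M\norm{r}$.
\end{lem}

\begin{proof}
By \eqref{eq:geo}, it suffices to show that $u\in\lt$. This is trivial for $\tau=0$. Suppose it holds for some $\tau$ and all $r$. Given $u\in\lte$, take $r=\bG_T(u+\tau\bP u)$. Causality of the inverse gives $\norm{u}_T\le M\norm{u+\tau\bP u}_T$. Hence $\norm{u}_T\le2M\norm{u+\tau'\bP u}_T$ whenever $2M\norm{\bP}\,|\tau'-\tau|\le1$, and the claim holds for these $\tau'$. Finitely many such steps reach any gain.
\end{proof}

The angle bound thus says that the sensitivity map $r\mapsto u$ has gain at most $M$ at every loop gain $\tau$. Together with \eqref{eq:spec}, it yields
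\begin{equation}\label{eq:cl}
\norm{\bQ_1u}\le\frac{M}{\tau A}\norm{r},\qquad\norm{\bQ_2(\tau y)}\le\tau BM\norm{r}.
\end{equation}
The first bound is disturbance rejection on the low band, and the second is noise rejection on the high band. The product of the two factors is $M^2B/A$, so the gain drop measures the total attenuation that the loop can share between them.

\section{A Nonlinear Gain-Angle Theorem}\label{sec:main}

We now state the main result.

\begin{thm}[Cube-root law]\label{thm:main}
Let $\alpha\in(\pi/2,\pi)$.
\begin{enumerate}
\item\label{it:up} Every admissible system with $\theta(\bP)\le\alpha$ satisfies $D(\bP)\le32\log(4M)\,R^{1/3}$.
\item\label{it:low} There exist $c_\alpha,R_\alpha>0$, depending only on $\alpha$, such that whenever $R\ge R_\alpha$, some admissible time-invariant system satisfies $\theta(\bP)\le\alpha$ and $D(\bP)\ge c_\alpha R^{1/3}$.
\end{enumerate}
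\end{thm}

The exponent arises from a comparison of two times. Let $\ell=\log(1/\varepsilon)$. The low-band requirement forces the step response to become as large as the input within a time of order $1/(\ell\omega_1)$. The high-band requirement acts like a delay of order $\ell/\omega_2$ at the output. Since a loop of any gain may be closed at any moment, the output norm can grow only by a bounded factor during each such delay. It has to pass through a number of these factors proportional to $\ell$, which takes a time of order $\ell^2/\omega_2$.

\subsection{The Upper Bound}

We use two forms of the classical two-constants estimate.

\begin{lem}\label{lem:two}
Let $f\in\lt$ with $\norm{f}\le1$, and let $k\ge0$.
\begin{enumerate}
\item If $\norm{\bQ_1f}\le e^{-k}$, then $\sqrt\sigma\,|\hat f(\sigma)|\le e^{-k\omega_1/(2\sigma)}$ for all $\sigma\ge\omega_1$.
\item If $\norm{\bQ_2f}\le e^{-k}$, then $\norm{f}_h\le\sqrt2\,e^{\omega_2h-k/2}$ for all $h\ge0$.
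\end{enumerate}
\end{lem}

\begin{proof}
Let $W$ be the outer function on the right half-plane whose boundary modulus is $e^{-k}$ on the band in question and $1$ elsewhere. Then $\hat f=W\hat g$ with $g\in\lt$ and $\norm{g}\le\sqrt2$.

In case (i), Poisson's formula gives $-\log|W(\sigma)|=\frac{2k}{\pi}\arctan(\omega_1/\sigma)\ge k\omega_1/(2\sigma)$. The claim follows from $|\hat g(\sigma)|\le\norm{g}/\sqrt{2\sigma}$.

In case (ii), the high band has harmonic measure at least $1/2$ at every point of the line $\operatorname{Re}s=\omega_2$. So $|W|\le e^{-k/2}$ on that line, and Plancherel's theorem gives $e^{-\omega_2h}\norm{f}_h\le\norm{e^{-\omega_2t}f}\le e^{-k/2}\norm{g}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:up}]
Assume \eqref{eq:norm} with $\varepsilon=e^{-\ell}$, and put $\Lambda=\log(4M)$. We must show that $\ell\le16\Lambda R^{1/3}$, so we may suppose that $\ell\ge16\Lambda$. Set
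\[
K=2\Lambda,\qquad\sigma=\frac{\ell\omega_1}{2K}\ge\omega_1,\qquad T=\frac K\sigma=\frac{8\Lambda^2}{\ell\omega_1}.
\]
Let $u$ equal a constant vector of length $T^{-1/2}$ on $[0,T]$ and zero elsewhere, so that $\norm{u}=1$. Put $y=\bP u$ and $Y(t)=\norm{y}_t$.

\emph{Step 1: $Y(T)\ge1$.} Suppose not. Apply Lemma~\ref{lem:loop} with $\tau=1$ and $r=\bG_T(u+y)$, which has norm at most $2$. By causality, the solution $(u',y')$ agrees with $(u,y)$ on $[0,T]$. Moreover $\norm{u'},\norm{y'}\le2M$, and hence $\norm{\bQ_1u'}\le2M\varepsilon$. Lemma~\ref{lem:two}(i) gives $\sqrt\sigma\,|\hat u'(\sigma)|\le2Me^{-K}$. Splitting the Laplace integral at $T$ gives
\[
\sqrt\sigma\,|\hat u'(\sigma)|\ge\frac{1-e^{-K}}{\sqrt K}-2Me^{-K}.
\]
Thus $e^K-1\le4M\sqrt K$. This is false, because $e^K=16M^2$ and $\sqrt K\le2M$.

\emph{Step 2: The output always has a continuation of comparable norm.} Let $Y(t)>0$. Apply Lemma~\ref{lem:loop} with $\tau=1/Y(t)$ and $r=\bG_t(u+\tau y)$, which again has norm at most $2$. The solution $(u^t,y^t)$ agrees with $(u,y)$ on $[0,t]$, and $\norm{u^t}\le2M$. Consequently,
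\begin{equation}\label{eq:cont}
\norm{y^t}\le2MY(t),\qquad\norm{\bQ_2y^t}\le2M\varepsilon .
\end{equation}

\emph{Step 3: The output grows slowly.} Let $J=\lfloor\ell/(2\Lambda)\rfloor\ge\ell/(4\Lambda)$. For $p=0,\dots,J$, put $Y_p=(4M)^{-p}\ge e^{-\ell/2}$. The function $Y$ is continuous and nondecreasing, with $Y(0)=0$. By Step~1, there are times $0<t_J<\dots<t_0\le T$ with $Y(t_p)=Y_p$.

For $p<J$, the signal $f=y^{t_p}-y^{t_{p+1}}$ vanishes before $t_{p+1}$. By \eqref{eq:cont},
\[
\norm{f}\le4MY_p,\qquad\norm{\bQ_2f}\le4M\varepsilon\le4MY_pe^{-\ell/2},\qquad\norm{f}_{t_p}\ge Y_p-2MY_{p+1}=\tfrac12Y_p .
\]
Shift $f/(4MY_p)$ backwards by $t_{p+1}$ and apply Lemma~\ref{lem:two}(ii) with $k=\ell/2$. This gives
\[
\omega_2(t_p-t_{p+1})\ge\frac\ell4-\log(8\sqrt2M)\ge\frac\ell4-2\Lambda\ge\frac\ell8 .
\]
Summing over $p$, we obtain $8\Lambda^2R/\ell=\omega_2T\ge J\ell/8\ge\ell^2/(32\Lambda)$. Hence $\ell^3\le256\Lambda^3R$, as required.
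\end{proof}

\subsection{An Exponential Integrator}

The proof above indicates what an extremal system should do. Its output should grow geometrically for as long as the input has a significant mean, while staying nearly passive. We first build such an element in discrete time. Multiplicative betting, clipping and restarts upon doubling are borrowed from online learning \cite{OP,Cutkosky,CBL}. The property needed here is the angle inequality \eqref{eq:da}. It comes from limiting the rate of growth while allowing arbitrarily fast decay.

\begin{lem}\label{lem:disc}
For each $\eta\in(0,1]$ there is a positive integer $n_0$ with the following property. Let $k\ge1$ be an integer, $n=n_0k$ and $\beta=2^{-k}$. Then there is a map $x\mapsto z$ on $\mathbb{R}^n$, sending $0$ to $0$, such that $z_i$ depends only on $x_1,\dots,x_{i-1}$ and
\begin{align}
\sum_{i=1}^nx_iz_i&\ge-\eta|x||z|-\beta|x|^2,\label{eq:da}\\
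\frac1{\sqrt n}\Big|\sum_{i=1}^nx_i\Big|&\le\eta|x|+\beta|z|.\label{eq:db}
\end{align}
\end{lem}

\begin{proof}
Choose $n_0$ with $n_0\ge6400\eta^{-6}(5+\log n_0)$, and put
\[
\delta=\frac{\eta^2}{16},\qquad\zeta=\frac{\beta}{12\sqrt n},\qquad\gamma=\sqrt{\log\frac1{\zeta\beta}} .
\]
Since $\gamma^2=\log(12\sqrt n\,4^k)\le k(5+\log n_0)$, we have $1\le\gamma\le\eta^3\sqrt n/80$.

\emph{Step 1: Definition of the map.} Let $x\ne0$, and call $(x_1^2+\dots+x_i^2)^{1/2}$ the running norm at $i$. Let $i_1$ be the first index with $x_{i_1}\ne0$. If $i_p<n$, let $\nu_p$ be the running norm at $i_p$. Let $i_{p+1}$ be the first index at which the running norm exceeds $2\nu_p$, or $n$ if there is none. This produces $i_1<\dots<i_{q+1}=n$ and the \emph{rounds} $I_p=\{i_p+1,\dots,i_{p+1}\}$, $p=1,\dots,q$. By the doubling rule,
\begin{equation}\label{eq:dbl}
\nu_1+\dots+\nu_q\le2|x| .
\end{equation}
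Set $z_i=0$ for $i\le i_1$. In round $p$, start two new sequences at $z^\pm_{i_p+1}=\zeta\nu_p$ and define
\[
z^\pm_{i+1}=z^\pm_i\exp\big(\min\{\pm\gamma x_i/\nu_p,\ \delta\}\big),\qquad z_i=z_i^+-z_i^-\qquad(i\in I_p).
\]
The last update of a round is used only in the analysis. Clearly $z_i$ depends only on $x_1,\dots,x_{i-1}$. The two exponents have a nonpositive sum, so
\begin{equation}\label{eq:prod}
z_i^+z_i^-\le(\zeta\nu_p)^2 .
\end{equation}

\emph{Step 2: Proof of \eqref{eq:da}.} Fix a round. In this step, sums run over $I_p$, and $|\cdot|_p$ is the Euclidean norm on $I_p$. With $\xi=\min\{\gamma x_i/\nu_p,\delta\}$, we have
\[
\frac{\gamma}{\nu_p}x_iz^+_{i+1}\ge\xi e^\xi z_i^+\ge(e^\xi-1)z_i^+=z^+_{i+1}-z^+_i .
\]
Summing gives $\sum x_iz_{i+1}^+\ge-\zeta\nu_p^2$. The total variation of a positive sequence is at most its first term plus twice its total increase. As $e^{2\delta}-1\le4\delta$, it follows that
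\[
\sum(z^+_{i+1}-z^+_i)^2\le\sum\big|(z^+_{i+1})^2-(z^+_i)^2\big|\le(\zeta\nu_p)^2+8\delta|z^+|_p^2 .
\]
Therefore
\[
\sum x_iz_i^+\ge-\zeta\nu_p^2-|x|_p\big(\zeta\nu_p+\sqrt{8\delta}\,|z^+|_p\big).
\]
The same holds with $(-x,z^-)$ in place of $(x,z^+)$. By \eqref{eq:prod}, $|z^+|_p+|z^-|_p\le\sqrt2|z|_p+2\sqrt n\,\zeta\nu_p$. Adding the two inequalities, and using $4\sqrt\delta=\eta$, $8\delta\le1$ and $\nu_p,|x|_p\le|x|$, we get
\[
\sum x_iz_i\ge-\eta|x|_p|z|_p-6\sqrt n\,\zeta\nu_p|x| .
\]
Now sum over the rounds. The Cauchy--Schwarz inequality and \eqref{eq:dbl} give \eqref{eq:da}.

\emph{Step 3: Proof of \eqref{eq:db}.} Let $s_p$ be the sum of $x_i$ over $i_p<i<i_{p+1}$. The squares of these entries sum to at most $4\nu_p^2$. Since $\min\{\xi,\delta\}\ge\xi-\xi^2/(4\delta)$ for all real $\xi$, the larger of $z^\pm_{i_{p+1}}$ is at least $\zeta\nu_p\exp(\gamma|s_p|/\nu_p-\gamma^2/\delta)$. By \eqref{eq:prod}, the smaller is at most $\zeta\nu_p$. Hence
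\[
\frac{\gamma|s_p|}{\nu_p}-\frac{\gamma^2}\delta\le\log\Big(1+\frac{|z_{i_{p+1}}|}{\zeta\nu_p}\Big)\le\gamma^2+\frac{\beta|z_{i_{p+1}}|}{\nu_p},
\]
where the last step uses $1+t\le(1+\zeta\beta t)/(\zeta\beta)$. Thus $|s_p|\le2\gamma\nu_p/\delta+\beta|z_{i_{p+1}}|$. The entries $x_{i_1},\dots,x_{i_{q+1}}$ have absolute sum at most $3|x|$, by \eqref{eq:dbl}. Altogether,
\[
\Big|\sum_{i=1}^nx_i\Big|\le\Big(\frac{4\gamma}\delta+3\Big)|x|+\beta\sqrt n\,|z| .
\]
Finally, $4\gamma/\delta+3\le80\gamma/\eta^2\le\eta\sqrt n$.
\end{proof}

\subsection{A System That Attains the Cube-Root Order}

We place the exponential integrator between two linear filters of high order. These filters have large phase shifts. The integrator, however, keeps all but a small fraction of the signal energy at frequencies where they are close to the identity.

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:low}]
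We begin with $m=1$. Put $\eta=|\cos\alpha|/30$, take $n_0$ from Lemma~\ref{lem:disc}, and set
\[
k=\Big\lfloor\eta\Big(\frac{R}{32n_0}\Big)^{1/3}\Big\rfloor,\qquad n=n_0k,\qquad\beta=2^{-k},\qquad\rho=\frac\beta\eta,\qquad h=\frac{16k}{\eta^2\omega_2}.
\]
Let $R$ be so large that $k\ge1$ and $\rho\le1$. The choice of $k$ ensures that
\begin{equation}\label{eq:scale}
2k\omega_1nh=\frac{32n_0k^3}{\eta^2R}\le\eta .
\end{equation}

\emph{Step 1: Definition and well-posedness.} Divide $[0,\infty)$ into blocks, each made of $n$ cells of length $h$. Define $w=\bN v$ separately on each block: let $x_i$ be the average of $v$ on the $i$-th cell, apply Lemma~\ref{lem:disc}, and let $w$ equal $z_i$ on that cell. Introduce the filters
\[
W_1(s)=\Big(\frac{s}{s+4\omega_1}\Big)^k,\qquad W_2(s)=\Big(\frac{\omega_2}{4s+\omega_2}\Big)^k,
\]
and define $\bP\colon u\mapsto y$ through
\begin{equation}\label{eq:sys}
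u=W_1v+\rho w,\qquad y=W_2w+\rho v,\qquad w=\bN v .
\end{equation}
For $\tau\ge0$, the equation $u+\tau y=r$ reads $(W_1+\tau\rho)v=r-(\rho+\tau W_2)\bN v$. The filter $W_1+\tau\rho$ is biproper, so it has a causal inverse on $\lte$. The value of $\bN v$ on a cell depends only on $v$ on earlier cells. The equation can therefore be solved cell by cell, uniquely and causally. The case $\tau=0$ shows that \eqref{eq:sys} defines a system. The cases $\tau>0$ show that $\bI+\tau\bP$ has a causal inverse.

\emph{Step 2: The filters act almost as the identity.} Suppose that $v$ and $w=\bN v$ lie in $\lt$, and put
\[
a=\norm{v}+\rho\norm{w},\qquad b=\norm{w}+\rho\norm{v}.
\]
Let $\bar v$ be obtained by averaging $v$ on each block. On one block we have $\sqrt h|x|\le\norm{v}$, $\sqrt h|z|=\norm{w}$, $\ip{v}{w}=h\sum x_iz_i$ and $\norm{\bar v}=\sqrt{h/n}\,|\sum x_i|$. Combining \eqref{eq:da} and \eqref{eq:db} over all blocks, by the Cauchy--Schwarz and Minkowski inequalities, gives
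\begin{equation}\label{eq:N}
\ip{v}{w}\ge-\eta\norm{v}\,b,\qquad\norm{\bar v}\le\eta a .
\end{equation}

The primitive $V$ of $v-\bar v$ vanishes at the ends of the blocks, so Wirtinger's inequality gives $\norm{V}\le nh\norm{v}/\pi$. Also $|1-W_1(j\omega)|\le\min\{2,\,4k\omega_1/|\omega|\}$. With \eqref{eq:scale} and \eqref{eq:N}, we obtain
\begin{equation}\label{eq:W1}
\norm{v-W_1v}\le2\norm{\bar v}+4k\omega_1\norm{V}\le3\eta a .
\end{equation}
Since $w$ is constant on cells, $\norm{w-w(\cdot-t)}^2\le4(t/h)\norm{w}^2$ for all $t\ge0$. The impulse response of $W_2$ is a probability density with mean $4k/\omega_2$. Jensen's inequality thus yields
\begin{equation}\label{eq:W2}
\norm{w-W_2w}\le\sqrt{\frac{16k}{\omega_2h}}\,\norm{w}\le\eta b .
\end{equation}

\emph{Step 3: Stability, angle and gain drop.} Put $u_0=v+\rho w$ and $y_0=w+\rho v$. From \eqref{eq:N}, $\rho b\le a$ and $\rho\norm{v}\le b$, we get
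\[
\norm{u_0}^2\ge(\tfrac12-2\eta)a^2,\qquad\norm{y_0}^2\ge(\tfrac12-2\eta)b^2,\qquad\ip{u_0}{y_0}\ge-2\eta ab .
\]
By \eqref{eq:W1} and \eqref{eq:W2}, $\norm{u-u_0}\le3\eta a$ and $\norm{y-y_0}\le\eta b$. Using $\eta\le1/30$, $\norm{u_0}\le a$ and $\norm{y}\le b$, we conclude that
\begin{equation}\label{eq:final}
\norm{u}\ge a/2,\qquad\norm{y}\ge b/2,\qquad\ip{u}{y}\ge-6\eta ab\ge-24\eta\norm{u}\norm{y}.
\end{equation}

We still have to check that $u\in\lt$ implies $v,w\in\lt$. If $T$ is the end of a block, then $\bG_Tw=\bN\bG_Tv$, so the estimates above apply to the pair $(\bG_Tv,\bG_Tw)$. Moreover, $\bG_Tu-\bG_Tu_0=\bG_T(W_1-1)\bG_Tv$. The derivation of the first inequality in \eqref{eq:final} then gives $\norm{v}_T+\rho\norm{w}_T\le2\norm{u}_T$, and we let $T\to\infty$.

So \eqref{eq:final} holds for every $u\in\lt$. The system is stable, since $\norm{y}\le b\le a/\rho\le2\norm{u}/\rho$. It satisfies $\theta(\bP)\le\alpha$, since $24\eta\le|\cos\alpha|$. Finally, $|W_1|\le4^{-k}\le\rho^2$ on the low band, and the same bound holds for $W_2$ on the high band. Hence
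\[
\norm{\bQ_1u}\le\rho b\le2\rho\norm{y},\qquad\norm{\bQ_2y}\le\rho a\le2\rho\norm{u}.
\]
It follows that $D(\bP)\ge2k\log2-2\log(2/\eta)$, which is at least $c_\alpha R^{1/3}$ for large $R$.

\emph{Step 4: Several channels and time invariance.} For $m>1$, use one copy of $\bP$ in each channel. The band inequalities add in squares. The angle inequalities add by the Cauchy--Schwarz inequality, because $\cos\alpha<0$.

To obtain time invariance, start the clock at the onset $t_0=\sup\{t\ge0:\norm{u}_t=0\}$ of a nonzero input. That is, shift $u$ backwards by $t_0$, apply $\bP$, and shift the result forwards by $t_0$. The new system is causal and commutes with forward shifts. Its input-output pairs are shifts of those of $\bP$, so all the bounds persist. The map $\bI+\tau\bP$ and its inverse are causal and fix $0$, so both preserve onsets. Applying the same construction to $(\bI+\tau\bP)^{-1}$ therefore gives the causal inverse needed for admissibility.
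\end{proof}

\section{Relation to Passivity}\label{sec:pass}

Theorem~\ref{thm:main}\ref{it:low} needs only an arbitrarily small excess of the angle over $\pi/2$. The next theorem shows that this excess cannot be removed. As in \cite{KP}, a single well-chosen external signal provides the obstruction.

\begin{thm}\label{thm:pass}
Let $\bP$ be admissible and passive. Then $D(\bP)\le\log R+3$. If moreover $\theta(\bP)\le\alpha<\pi/2$, then $D(\bP)\le2\log(8/\cos\alpha)$ for every $R$.
\end{thm}

\begin{proof}
Assume \eqref{eq:norm}. In the first channel, consider the two-sided signals
\[
f(t)=\frac{\sin\omega_1t}{t\sqrt{\pi\omega_1}},\qquad g(t)=\sqrt{\frac{\omega_2}\pi}\int_{\omega_2}^\infty\frac{\sin\omega t}{\omega}\,d\omega .
\]
They have unit norm, $\bQ_1f=f$ and $\bQ_2g=g$. As $f$ is even and $g$ is odd, their restrictions $f_+,g_+$ to $t\ge0$ have squared norm $1/2$. Parseval's identity for the sine transform gives
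\[
\mu\coloneqq\ip{f_+}{g_+}=\frac{\sqrt R}{\pi}\int_{\omega_2}^\infty\frac1{2\omega}\log\frac{\omega+\omega_1}{\omega-\omega_1}\,d\omega\ge\frac1{\pi\sqrt R}.
\]
By Lemma~\ref{lem:loop}, there is $u\in\lt$ with $u+y=r\coloneqq f_++g_+$, where $y=\bP u$. Passivity implies $\norm{u}^2+\norm{y}^2\le\norm{r}^2$ and $\norm{u-y}\le\norm{r}$. Since $u$ and $y$ vanish for $t<0$,
\[
\ip{u-y}{g_+-f_+}=\norm{r}^2-2\ip{u}{f}-2\ip{y}{g}\ge\norm{r}^2-2\sqrt2\,\varepsilon\norm{r}.
\]
Now $\norm{g_+\pm f_+}^2=1\pm2\mu$, so
\begin{equation}\label{eq:pas}
\sqrt{1-2\mu}\,\norm{u-y}\ge\big(\sqrt{1+2\mu}-2\sqrt2\,\varepsilon\big)\norm{r}.
\end{equation}
Thus $2\sqrt2\,\varepsilon\ge\sqrt{1+2\mu}-\sqrt{1-2\mu}\ge2\mu$, and $2\log(1/\varepsilon)\le\log(2\pi^2R)\le\log R+3$.

For the second claim we show that $\varepsilon\ge(\cos\alpha)/8$, and may suppose that $\varepsilon\le1/8$. By \eqref{eq:pas}, $\norm{u-y}\ge(1-2\sqrt2\varepsilon)\norm{r}$, whence $\ip{u}{y}\le\sqrt2\,\varepsilon\norm{r}^2$. Also, since $\norm{r}\ge1$,
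\[
\norm{u}/\sqrt2\ge\ip{r-y}{g_+}\ge\tfrac12\norm{r}^2-\varepsilon\norm{r}\ge\tfrac38\norm{r}.
\]
Testing with $f_+$ gives the same bound for $y$. Therefore $\cos\alpha\le\ip{u}{y}/(\norm{u}\norm{y})\le\frac{32\sqrt2}{9}\varepsilon\le8\varepsilon$.
\end{proof}

The passive filter $(s+\omega_2)/(s+\omega_1)$ has gain drop at least $\log(R/2)$. Hence no admissible passive element, whether reset, switched or adaptive, improves on a first-order lag by more than a fixed number of decibels.

\section{Linear Systems and Incremental Specifications}\label{sec:lin}

We next show that time variation alone cannot change the slope in \eqref{eq:bode}. This has consequences for incremental specifications, which are the basis of scaled relative graph analysis \cite{Chaffey}. Define $\theta_\Delta(\bP)$ and $D_\Delta(\bP)$ in the same way as $\theta(\bP)$ and $D(\bP)$, with the pairs $(u,\bP u)$ replaced by all differences $(u-u',\bP u-\bP u')$, $u,u'\in\lt$.

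\begin{thm}\label{thm:lin}
Let $\alpha\in[\pi/2,\pi)$. There is a constant $C_\alpha$, depending only on $\alpha$, such that the following statements hold.
\begin{enumerate}
\item Let $\bP$ be a stable system that has a bounded linear G\^ateaux derivative at $0$ as a map on $\lt$, for instance a stable linear system. If $\theta(\bP)\le\alpha$, then $D(\bP)\le\frac{2\alpha}\pi\log R+C_\alpha$.
\item Let $\bP$ be a system that is Lipschitz on $\lt$. If $\theta_\Delta(\bP)\le\alpha$, then $D_\Delta(\bP)\le\frac{2\alpha}\pi\log R+C_\alpha$.
\item Some admissible LTI system satisfies $\theta(\bP)\le\alpha$ and $D(\bP)\ge\frac{2\alpha}\pi\log(R/2)$.
\end{enumerate}
\end{thm}

A time-varying system has no transfer function, so we use analyticity in a complex loop gain instead. The lemma below is a quantitative form of the Phragm\'en--Lindel\"of argument used by Keldysh and Lidskii for nonselfadjoint operators; see \cite[Ch.~V]{GK}. For a bounded operator $X$, let $s_i(X)$ be its $i$-th singular value, i.e., its distance from the operators of rank less than $i$. Write $\log^+t=\max\{0,\log t\}$. The proof is given in the Appendix.

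\begin{lem}\label{lem:op}
Let $X=E+F$ be a bounded operator on a complex Hilbert space, with $\norm{E}\le1$ and $\operatorname{rank}F\le d$. Suppose that the spectral radius of $X$ is at most $1$ and that $\operatorname{Re}\ip{x}{Xx}\ge\cos\alpha\norm{x}\norm{Xx}$ for all $x$, where $\alpha\in[\pi/2,\pi)$. Then, for all $a>8M$,
\[
\sum_{i=1}^d\log^+\frac{s_i(X)}a\le8d\log(1536M)\Big(\frac{8M}a\Big)^{\pi/(2\alpha)} .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
\emph{Step 1: Reduction to a linear system.} In case (i), let $\bL$ be the derivative at $0$. In case (ii), let $\bL$ be the derivative at any point of G\^ateaux differentiability. Such a point exists for every Lipschitz map between separable Hilbert spaces \cite[Th.~6.42]{BL}. In both cases $\bL$ is bounded, linear and causal, and the angle and band inequalities pass to the limit of the difference quotients. We may thus assume that $\theta(\bL)\le\alpha$ and that $\bL$ satisfies \eqref{eq:norm}.

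Put $\kappa=4M\varepsilon$ and $a=1/(e\kappa^2)$. If $a\le8M$, then $\varepsilon$ is bounded below in terms of $\alpha$ and we are done. So let $a>8M$, which implies $\kappa<1$.

By \eqref{eq:geo}, any inverse of $\bI+\tau\bL$ on $\lt$ has norm at most $M$. Successive Neumann series, starting at $\tau=0$, show that this inverse exists and is causal for every $\tau\ge0$. In particular, $\bL$ is admissible. For $\bS=(\bI+\bL)^{-1}$, Lemma~\ref{lem:loop} and \eqref{eq:norm} give
\begin{equation}\label{eq:S}
\norm{\bS},\ \norm{\bI-\bS}\le M,\qquad\norm{\bQ_1\bS},\ \norm{\bQ_2(\bI-\bS)}\le M\varepsilon .
\end{equation}
We complexify all spaces, which preserves operator norms. Let $L_T$ and $S_T$ be the compressions of $\bL$ and $\bS$ to the space $\mathcal H_T$ of signals supported in $[0,T]$. Compression is multiplicative on causal operators. Hence $S_T=(I+L_T)^{-1}$, and $\norm{(I+\tau L_T)^{-1}}\le M$ for all $\tau\ge0$. By \eqref{eq:geo}, $L_T$ satisfies the angle hypothesis of Lemma~\ref{lem:op}.

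\emph{Step 2: Counting singular values.} We use the following result on time and frequency limiting \cite{LW}. Compress the projection onto $|\omega|\le\Omega$ to $\mathcal H_T$. For any fixed threshold in $(0,1)$, the number of eigenvalues above the threshold is $(1+o(1))m\Omega T/\pi$ as $T\to\infty$.

Take the threshold $1-\varepsilon^2$ for $\Omega=\omega_1$ and $\varepsilon^2$ for $\Omega=\omega_2$. We obtain a subspace $\mathcal E_1\subset\mathcal H_T$ of dimension $d_1$ and a closed subspace $\mathcal E_2\subset\mathcal H_T$ of codimension $d_2$, such that $d_1/d_2\to1/R$ and $\norm{f-\bQ_if}\le\varepsilon\norm{f}$ on $\mathcal E_i$. For $r\in\mathcal H_T$ and $f\in\mathcal E_1$, \eqref{eq:S} gives
\[
|\ip{S_Tr}{f}|\le|\ip{\bQ_1\bS r}{f}|+|\ip{\bS r}{f-\bQ_1f}|\le\tfrac\kappa2\norm{r}\norm{f}.
\]
So $\norm{S_T^*f}\le\frac\kappa2\norm{f}$ on $\mathcal E_1$. In the same way, $\norm{f-S_T^*f}\le\frac\kappa2\norm{f}$ on $\mathcal E_2$. If $g=S_T^*f$, then $L_T^*g=f-g$. It follows that $\norm{L_T^*g}\ge\norm{g}/\kappa$ on $S_T^*\mathcal E_1$, and $\norm{L_T^*g}\le\kappa\norm{g}$ on $S_T^*\mathcal E_2$. Since $S_T$ is invertible, the operator $X=L_T/\kappa$ satisfies
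\[
s_{d_1}(X)\ge\kappa^{-2}=ea,\qquad X=E+F,\quad\norm{E}\le1,\quad\operatorname{rank}F\le d_2 .
\]

\emph{Step 3: The spectral radius.} Partition $[0,T]$ into intervals of equal length. By causality, $X$ is block triangular, so its spectral radius is at most the largest norm of a diagonal block. Because $F$ has finite rank, its diagonal blocks tend to zero uniformly in norm as the mesh tends to zero. The spectral radius of $X$ is therefore at most $1$.

Lemma~\ref{lem:op} now gives $d_1\le8d_2\log(1536M)(8eM\kappa^2)^{\pi/(2\alpha)}$. Letting $T\to\infty$, we find $\varepsilon^{-2}\le C R^{2\alpha/\pi}$ with $C$ depending only on $\alpha$. This proves (i) and (ii).

\emph{Step 4: Sharpness.} Use $P(s)=\big((s+\omega_2)/(s+\omega_1)\big)^{2\alpha/\pi}$ in each channel. Then $\operatorname{Re}P(j\omega)\ge\cos\alpha\,|P(j\omega)|$. As $\cos\alpha\le0$, Plancherel's theorem and the Cauchy--Schwarz inequality give $\theta(\bP)\le\alpha$. Admissibility follows as in Step~1. The gain is at least $(R/\sqrt2)^{2\alpha/\pi}$ on the low band and at most $(\sqrt2)^{2\alpha/\pi}$ on the high band.
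\end{proof}

\section{Further Discussions}\label{sec:disc}

\subsection{Consequences for Feedback Loops}

Fix any $M>1$, and require the sensitivity gain to be at most $M$ at all positive loop gains. By Theorem~\ref{thm:main}\ref{it:low} and \eqref{eq:cl}, for large $R$ there is such a loop that, at unit gain, attenuates both low-band disturbances and high-band noise by a factor $\exp(-cR^{1/3})$, with $c>0$ depending on $M$. For a linear loop, Theorem~\ref{thm:lin} bounds the product of the two factors in \eqref{eq:cl} from below by a constant times $R^{-2\alpha/\pi}$.

Theorem~\ref{thm:lin} also shows that two features of the construction are unavoidable. A system that exceeds the linear bound cannot be differentiable at the origin. If it is Lipschitz, it cannot meet the same specifications for deviations from every trajectory. The system \eqref{eq:sys} is homogeneous of degree one, so its nonlinear action persists at arbitrarily small amplitudes.

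\subsection{Limitations}

Theorem~\ref{thm:main} determines an order of growth. Its two constants are far apart, and the $c_\alpha$ obtained here is very small. The construction is therefore shown to outperform linear systems only for very large $R$, and it is not offered as a practical design. It also contains discontinuous resets. We have not determined whether a Lipschitz system can attain the cube-root order, nor what happens when the angle is measured incrementally but the gains are not.

\section{Conclusion}\label{sec:con}

Causality links the singular angle of a nonlinear system to its gain. For admissible systems with a fixed angle bound in $(\pi/2,\pi)$, the largest gain drop has order $R^{1/3}$. Bode's logarithmic law returns for passive systems, for systems differentiable at the origin, and for Lipschitz systems under incremental specifications. The sharp constant in the cube-root law, and the smallest transition band on which nonlinearity helps, remain open.

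\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:op}]
Let $N(a)$ denote the sum to be estimated, and put $G=\sum_{i=1}^d\log(2+s_i(X))$. The function $H(z)=X(I-zX)^{-1}$ is analytic for $|z|<1$. Define
\[
U(z)=\sum_{i=1}^d\log^+\frac{s_i(H(z))}a=\max_{0\le p\le d}\log\frac{\norm{\wedge^pH(z)}}{a^p},
\]
where $\wedge^p$ is the $p$-th exterior power. The logarithm of the norm of an analytic function is subharmonic. So $U$ is continuous, nonnegative and subharmonic, and $U(0)=N(a)$.

\emph{Step 1: $U\le3G$ for $|z|\le1/4$.} Write
\[
I-zX=(I-zE)(I-K(z)),\qquad K(z)=z(I-zE)^{-1}F .
\]
The function $\Delta(z)=\det(I-K(z))$ is analytic and has no zeros in $|z|<1$, and $\Delta(0)=1$. Let $|z|=1/2$. Then $\norm{(I-zE)^{-1}}\le2$, the rank of $K=K(z)$ is at most $d$, and $s_i(K)\le s_i(F)\le1+s_i(X)$. From $zH(z)=(I-zX)^{-1}-I$ we get
\[
s_i(H(z))\le6\max\{1,\ s_i((I-K)^{-1})\}.
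\]
The operator $K$ has a finite-dimensional reducing subspace and vanishes on its complement. On that subspace, $|\Delta(z)|$ is the product of the singular values of $I-K$. Since $a>6$, it follows that
\[
U(z)\le\sum_i\log^+s_i((I-K)^{-1})=\sum_i\log^+s_i(I-K)-\log|\Delta(z)|\le G-\log|\Delta(z)| .
\]
The right-hand side is harmonic and equals $G$ at the origin. By the maximum principle it dominates $U\ge0$ throughout $|z|\le1/2$. Harnack's inequality proves the claim.

\emph{Step 2: $U$ vanishes on two rays.} Put $c=M/a<1/8$. Let $z=-c+te^{\pm j\alpha}$ with $t\ge0$ and $|z|<1$. Then $\varphi\coloneqq|\arg z|-\alpha$ lies in $(0,\pi/2]$, and $|z|\sin\varphi=c\sin\alpha=1/a$.

Measure angles with the real inner product $\operatorname{Re}\ip{\cdot}{\cdot}$. If $y=Xx\ne0$, the triangle inequality gives $\theta(x,zy)\ge\theta(y,zy)-\theta(x,y)\ge\varphi$. Hence
\[
\norm{(I-zX)x}=\norm{x-zy}\ge|z|\norm{y}\sin\varphi=\norm{Xx}/a .
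\]
So $\norm{H(z)}\le a$ and $U(z)=0$.

\emph{Step 3: Harmonic measure.} The truncated sector $\{z:|\arg(z+c)|<\alpha,\ 0<|z+c|<1/8\}$ contains $0$ and lies in $|z|<1/4$. The map $z\mapsto(8(z+c))^{\pi/(2\alpha)}$ takes it onto a half-disk. The harmonic measure of its circular arc at $0$ is therefore $\frac4\pi\arctan\big((8c)^{\pi/(2\alpha)}\big)$. Steps~1 and~2 give
\begin{equation}\label{eq:Na}
N(a)\le4G\Big(\frac{8M}a\Big)^{\pi/(2\alpha)}\qquad\forall a>8M .
\end{equation}
For $a_0=512M$ this yields $N(a_0)\le G/2$, since $\pi/(2\alpha)>1/2$. On the other hand, $2+s\le3\max\{a_0,s\}$ gives $G\le N(a_0)+d\log(3a_0)$. Thus $G\le2d\log(1536M)$, and substituting this into \eqref{eq:Na} completes the proof.
\end{proof}

\end{document}
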